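# Nonparametric estimation of a high-dimensional copula from several samples using calibrated ranks

Claude

*Autonomous unpublished manuscript*

**Abstract.** In finance and insurance, the dependence among many variables must often be learned from short periods or small groups whose marginal distributions differ. A single sample needs of order $d^2$ observations to estimate an arbitrary $d$-dimensional copula uniformly. We show that averaging estimates over many samples gains at most a logarithmic factor, and we construct an estimator that does better. It aligns the samples with each other and uses the alignment to calibrate the pseudo-observations. From $N$ samples of size $n$ with unrelated margins, it returns a genuine Bernstein copula with uniform error $O\{\sqrt{d\log n/n}+d/\sqrt{nN}\}$, for every copula and with an absolute constant. This is the minimax rate up to logarithmic factors, and up to a constant when $N\le d/\log n$. Thus, apart from logarithms, $d$ samples can be merged as if they had the same margins, and no more than $d$. A polynomial-time version is given for the probability of a value-at-risk breach in a large portfolio.

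## 1. Introduction

A copula separates the dependence in a random vector from the behavior of its components. By the theorem of Sklar (1959), a cumulative distribution function (CDF) with continuous margins $F_1,\dots,F_d$ equals $C(F_1,\dots,F_d)$ for exactly one copula $C$. Since ranks are unaffected by the margins, they are the usual basis for nonparametric estimation of $C$.

The empirical copula of Deheuvels (1979) has several smooth versions. These include the empirical Bernstein copula (Sancetta and Satchell, 2004), the empirical beta copula (Segers et al., 2017) and the estimators of Kojadinovic and Yi (2021). Ghosh and Lu (2021) proposed the empirical checkerboard Bernstein copula (ECBC), with the aim of obtaining a genuine copula in any dimension from a modest sample. They run it with $d=50$ and $n=100$, apply it to stock returns, and suggest divide-and-conquer computation for long records. Their consistency theorem keeps $d$ fixed.

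Two obstacles appear when $d$ is large:

(i) With known margins the uniform error is of order at most $\sqrt{d/n}$. With ranks, the errors of the $d$ margins can add up to $d/\sqrt n$.

(ii) A record of $d^2$ observations will often span periods with different margins. Ranks are then meaningful only within each period.

Earlier work avoids these obstacles through further assumptions. Gijbels et al. (2015) and Portier and Segers (2018) let the margins vary with a covariate, under regularity conditions and in fixed dimension. Bücher and Pakzad (2024) let $d$ grow, but study margins of the copula of fixed order. Wei et al. (2016) combine subsample estimates of a copula parameter. We know of no published result on merging samples when $d$ grows and both the copula and the margins are arbitrary.

We consider $N$ independent samples of size $n$ that share only their copula. Up to logarithmic factors, and with all rates truncated at one, the worst-case errors are as follows.

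| Procedure | Error |
|---|---|
| Best estimator from one sample | $d/\sqrt n$ |
| Best average of $N$ one-sample estimates | $d/\sqrt n$ |
| Best estimator, unrelated margins | $\sqrt{d/n}+d/\sqrt{nN}$ |
| Best estimator, common margins | $d/\sqrt{nN}$ |

The first and last rows are elementary, and the third is our main result. Accuracy $\varepsilon$ still takes about $d^2/\varepsilon^2$ observations in total, but the margins need only stay fixed for about $d/\varepsilon^2$ observations at a time. The second row covers averages of ECBCs, however each sample chooses its degrees.

The construction rests on a vector of *exceedance shares*. It locates a threshold within a distribution without reference to the margins, and it can be estimated at the rate $\sqrt{d/n}$. Matching shares lets us find nearly the same threshold in every sample. Its marginal levels can then be measured with all $nN$ observations.

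Several ingredients have precedents. Aligning before averaging is the principle of curve registration (Kneip and Gasser, 1992). Dividing a point among the events that contain it goes back to Karp et al. (1989). The monotonicity of the shares is a quantitative form of the substitutes property in economics (Kelso and Crawford, 1982; Berry et al., 2013).

Section 2 constructs the estimator and bounds its risk. Section 3 gives lower bounds for all estimators and for averages. Section 4 presents the polynomial-time version in the setting of portfolio risk, and Section 5 states what remains open.

## 2. A Nonparametric Copula Model for Several Samples

Let $d,n\ge2$ and $N\ge1$. We observe independent vectors $X^g_i$, for $g\le N$ and $i\le n$, where $X_i^g$ has CDF $C(F^g_1,\dots,F^g_d)$. The copula $C$ and the continuous margins $F^g_j$ are arbitrary and unknown. The unobserved vectors $U^g_i=(F^g_j(X^g_{ij}))_{j\le d}$ are iid from $C$. Within each sample they almost surely have no ties and the same ranks as the data.

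We write $\|\cdot\|$ for the supremum norm, $|\cdot|_1$ for the $\ell_1$ norm, and $\|Z\|_2=(EZ^2)^{1/2}$ for a random variable $Z$. The letter $c$ denotes positive absolute constants, which may change between occurrences. The risk of an estimator $\hat C$ is $(E\|\hat C-C\|^2)^{1/2}$.

We use two standard facts. First, every copula satisfies $|C(u)-C(v)|\le|u-v|_1$. Second, if $P_m$ is the empirical measure of $m$ iid draws from $P$, and $\mathcal H$ is a class of sets of Vapnik–Chervonenkis (VC) dimension at most $\nu$, where $\nu\ge1$, then

$$\Big\|\sup_{H\in\mathcal H}|P_m(H)-P(H)|\Big\|_2\le c\sqrt{\nu/m}. \tag{1}$$

For the mean this is Theorem 8.3.23 of Vershynin (2018), and the variance is at most $1/m$ by the Efron–Stein inequality. Lower orthants have VC dimension $d$. All suprema below reduce to countable ones by right-continuity.

### 2.1 Exceedance Shares

For a point $x$ and a threshold $v$ in $[0,1]^d$, let $A_v(x)=\{j:x_j>v_j\}$. Define the share vector $S(v)\in\mathbb R^d$ by

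$$S_j(v)=\int \frac{\mathbb I\{j\in A_v(x)\}}{|A_v(x)|^{3/4}}\,dC(x),$$

with the convention $0/0=0$. Lemma 1 needs an exponent below $1$, and Lemma 2 needs one above $1/2$.

To compare two thresholds $v$ and $z$, put $A=A_v(x)$, $B=A_z(x)$ and

$$\delta(x;v,z)=\frac{|A\setminus B|}{|A|^{3/4}}+\frac{|B\setminus A|}{|B|^{3/4}},\qquad D(v,z)=\int\delta(x;v,z)\,dC(x).$$

We call $\sigma\in[-1,1]^d$ a *sign of* $z-v$ if $\sigma_j=\operatorname{sign}(z_j-v_j)$ whenever $z_j\ne v_j$.

**Lemma 1.** *The following hold for every copula and all $v,z\in[0,1]^d$.*

*(a) $|C(v)-C(z)|\le D(v,z)\le|v-z|_1$.*

*(b) For every sign $\sigma$ of $z-v$,*
$$|S(v)-S(z)|_1\ \ge\ \sigma\cdot\{S(v)-S(z)\}\ \ge\ \tfrac14D(v,z)\ \ge\ \tfrac17|S(v)-S(z)|_1 .$$

*(c) Let $V$ be a random threshold with $\Pr(V_j\le z_j)\ge1/4$ and $\Pr(V_j\ge z_j)\ge1/4$ for every $j$. Then*
$$|C(z)-C(v)|\le16\,E|S(V)-S(v)|_1 .$$

**Proof.** (a) If exactly one of $A$ and $B$ is empty, then $\delta\ge1$. Also $\delta\le|A\triangle B|$, whose integral is $|v-z|_1$ because the margins are uniform.

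(b) Fix $x$. The integrand of $S_j(v)-S_j(z)$ equals $|A|^{-3/4}$ for $j\in A\setminus B$, where $\sigma_j=1$. It equals $-|B|^{-3/4}$ for $j\in B\setminus A$, where $\sigma_j=-1$. These coordinates contribute exactly $\delta$ both to the inner product with $\sigma$ and to the $\ell_1$ norm.

The other nonzero coordinates lie in $A\cap B$. Suppose that $b=|A\cap B|\ge1$ and, by symmetry, that $a=|A|\ge|B|$. The absolute values of these coordinates sum to

$$b\big(|B|^{-3/4}-a^{-3/4}\big)\le a^{-3/4}\big(a^{3/4}b^{1/4}-b\big)\le\tfrac34a^{-3/4}(a-b)\le\tfrac34\delta,$$

using $|B|\ge b$ and the arithmetic–geometric mean inequality. The inner product is therefore at least $\delta/4$, and the $\ell_1$ norm is at most $7\delta/4$. Integration gives the last two inequalities. The first holds because $|\sigma_j|\le1$.

(c) Suppose that $x\le z$ and $x\not\le v$. Each $j\in A_v(x)$ lies outside $A_V(x)$ with probability at least $1/4$. Hence $E\delta(x;v,V)\ge|A_v(x)|^{1/4}/4\ge1/4$.

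Suppose instead that $x\le v$ and $x_j>z_j$ for some $j$. Then $A_v(x)$ is empty, while $A_V(x)$ is nonempty with probability at least $1/4$. Again $E\delta(x;v,V)\ge1/4$.

It follows that $|C(z)-C(v)|\le4ED(v,V)$, and (b) completes the proof. ∎

Part (c) allows each coordinate to be placed anywhere in its own interquartile range, with no loss that depends on $d$.

A *block* $Y$ is a prespecified set of $m$ of the vectors $U^g_i$ from one sample. Let $G_Y$ be its empirical CDF. Define $S_Y$ like $S$, with $G_Y$ in place of $C$, and put $e_Y=\sup_v|S_Y(v)-S(v)|_1$.

**Lemma 2.** *For every copula, $\|e_Y\|_2\le c\sqrt{d/m}$.*

**Proof.** For $J\subset\{1,\dots,d\}$ let $f_{v,J}(x)=|A_v(x)\cap J|/|A_v(x)|^{3/4}$. Separating positive and negative coordinates gives

$$e_Y\le2\sup_{v,J}\Big|\int f_{v,J}\,d(G_Y-C)\Big|.$$

Let $\tau_1,\dots,\tau_d$ be independent standard exponential variables. For $t>0$ call $j$ active if $\tau_j\le t$, and let $d_t$ be the number of active indices. Let $H_{v,J}^{\tau,t}$ be the set of $x$ such that $A_v(x)$ contains an active index, and the one with the smallest $\tau_j$ belongs to $J$. Writing $A=A_v(x)$, we have

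$$\Pr\nolimits_\tau\big(x\in H^{\tau,t}_{v,J}\big)=\frac{|A\cap J|}{|A|}\big(1-e^{-t|A|}\big).$$

A change of variable then shows that, for an absolute constant $c$,

$$f_{v,J}(x)=c\int_0^\infty\Pr\nolimits_\tau\big(x\in H^{\tau,t}_{v,J}\big)\,t^{-5/4}\,dt. \tag{2}$$

Fix $\tau$ and $t$ with $d_t\ge1$, and take any $\ell$ points. Process the active indices in increasing order of $\tau_j$, each time removing the remaining points with $x_j>v_j$. The possible removed sets at each step are nested, so each is determined by its size. As $(v,J)$ varies, the sets $H^{\tau,t}_{v,J}$ therefore have at most $2^{d_t}\binom{\ell+d_t}{d_t}$ traces on these points.

For $\ell=6d_t$ this count is at most $(14e)^{d_t}<2^\ell$, so the VC dimension is below $6d_t$. When $d_t=0$ all the sets are empty. Since $Ed_t\le d\min(t,1)$, it follows from (1), (2) and Minkowski's inequality that

$$\|e_Y\|_2\le c\sqrt{d/m}\int_0^\infty\sqrt{\min(t,1)}\;t^{-5/4}\,dt=8c\sqrt{d/m}.\qquad ∎$$

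### 2.2 The Calibrated Bernstein Copula

For a block $Y$ and $0<t<m$, let $q_{Y,j}(t)$ be the $t$-th smallest value of coordinate $j$. Set $q_{Y,j}(0)=0$ and $q_{Y,j}(m)=1$. For $r\in\{0,\dots,m\}^d$ write $q_Y(r)=(q_{Y,j}(r_j))_{j\le d}$.

The threshold $q_Y(r)$ is not observed. However, a point of $Y$ exceeds it in coordinate $j$ exactly when its rank in $Y$ exceeds $r_j$. Thus $S_Y(q_Y(r))$ and $G_Y(q_Y(r))$ are observed.

Let $k$ be the smallest odd integer with $k\ge24\log n$, and let $m=\lfloor n/(2k+2)\rfloor$. If $m<d$, return the independence copula. Otherwise split sample $g$ into blocks $Y^{g,0},\dots,Y^{g,k}$ and a reference set of the remaining $n'\ge n/2$ points. Let $H^g_j$ be the empirical CDF of the values $U^g_{ij}$ in the reference set. We call $Y^0=Y^{1,0}$ the template, and write $q=q_{Y^0}$.

**Step 1.** Consider the maps $Tr=(T_1(r_1),\dots,T_d(r_d))$, where each $T_j$ is a nondecreasing map of $\{0,\dots,m\}$ into itself that fixes $0$ and $m$. For each block $Y=Y^{g,b}$ with $b\ge1$, let $T_Y$ minimize

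$$\max_r\big|S_{Y^0}(q(r))-S_Y(q_Y(Tr))\big|_1, \tag{3}$$

with a fixed rule for ties. Put $V_{Y,j}(t)=q_{Y,j}(T_{Y,j}(t))$.

**Step 2.** Take medians within samples, and average their empirical levels across samples:

$$W^g_j(t)=\operatorname*{median}_{1\le b\le k}V_{Y^{g,b},j}(t),\qquad \hat q_j(t)=\frac1N\sum_{g=1}^NH^g_j\big(W^g_j(t)\big).$$

This uses only comparisons within a sample. Each $\hat q_j$ is nondecreasing, with $\hat q_j(0)=0$ and $\hat q_j(m)=1$.

**Step 3.** Let $R_{ij}$ be the ranks within the template. Let $\hat G$ be the empirical CDF of the calibrated pseudo-observations $(\hat q_1(R_{i1}),\dots,\hat q_d(R_{id}))$, $i\le m$. Return a Bernstein copula $\hat C$, of degree $nN$ in each variable, that is nearest to $\hat G$ in the supremum norm.

Here a Bernstein copula of degree $M$ is the Bernstein polynomial $B_M(C')$ of some copula $C'$. These form a compact set of genuine copulas, so a minimizer exists.

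**Theorem 1.** *The estimator $\hat C$ is a genuine copula and depends only on the within-sample ranks. For all $d,n\ge2$ and $N\ge1$, every copula $C$ and all continuous margins,*

$$\big(E\|\hat C-C\|^2\big)^{1/2}\le c\left(\sqrt{\frac{d\log n}{n}}+\frac{d}{\sqrt{nN}}\right).$$

**Proof.** If $m<d$, then $d\log n/n\ge c$ and the bound is trivial. Assume $m\ge d$, so that $m\ge cn/\log n$.

*The alignment matches the true shares.* Let $T^*_j(t)$ be the number of points of $Y$ whose $j$-th coordinate is at most $q_j(t)$. This map is admissible in Step 1, and $S_Y(q_Y(T^*r))=S_Y(q(r))$. The minimum of (3) is therefore at most $e_{Y^0}+e_Y$. Writing $V_Y(r)=(V_{Y,j}(r_j))_{j\le d}$, we obtain

$$\max_r|S(V_Y(r))-S(q(r))|_1\le2(e_{Y^0}+e_Y).$$

Given the template, the maps $V_{Y^{g,b}}$ with $b\ge1$ are iid. Let $I_j(t)$ be the closed interval of all $y$ such that both $V_{Y,j}(t)\le y$ and $V_{Y,j}(t)\ge y$ have conditional probability at least $1/4$. By Lemma 1(c), for all $r$ and all $z\in\prod_jI_j(r_j)$,

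$$|C(z)-C(q(r))|\le\Delta:=32(e_{Y^0}+Ee_Y). \tag{4}$$

*The calibrated levels are close to these intervals.* Put $\xi_j=\max_t\operatorname{dist}(\hat q_j(t),I_j(t))$. Let $\chi^g_j$ be the indicator that $W^g_j(t)\notin I_j(t)$ for some $t$. Since the distance to an interval is convex,

$$\xi_j\le\frac1N\sum_g\chi^g_j+\max_t\Big|\frac1N\sum_g\big\{H^g_j(W^g_j(t))-W^g_j(t)\big\}\Big|. \tag{5}$$

A single $V_{Y,j}(t)$ falls on a given side of $I_j(t)$ with conditional probability at most $1/4$. By Hoeffding's inequality the median does so with probability at most $e^{-k/8}$. This cannot happen for $t\in\{0,m\}$, so $\|\chi^g_j\|_2\le(2me^{-k/8})^{1/2}\le1/n$.

For the last term of (5), condition on all the blocks. That term is then the maximum of a centered average of $Nn'$ independent indicators $\mathbb I\{U^g_{ij}\le W^g_j(t)\}$, each nondecreasing in $t$. Symmetrization with independent random signs costs a factor $2$ in $L^2$. Order the indicators by the first $t$ at which they equal one. The symmetrized sums are then partial sums of a simple random walk, and Doob's inequality costs another factor $2$. Hence

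$$\|\xi_j\|_2\le\frac1n+\frac4{\sqrt{Nn'}}. \tag{6}$$

*The error is uniform.* By (4) and the Lipschitz property, for every $r$,

$$|C(\hat q(r))-G_{Y^0}(q(r))|\le\Delta+\sum_j\xi_j+\|G_{Y^0}-C\|.$$

Given $u$, let $r_j=\max\{t:\hat q_j(t)\le u_j\}$ and $r'_j=\min(r_j+1,m)$. Then $\hat q(r)\le u\le\hat q(r')$ and $\hat G(u)=G_{Y^0}(q(r))$. Moreover, $0\le G_{Y^0}(q(r'))-G_{Y^0}(q(r))\le d/m$. Monotonicity of $C$ yields

$$\|\hat G-C\|\le\Delta+\sum_j\xi_j+\|G_{Y^0}-C\|+\frac dm .$$

By Lemma 2, (6) and (1), the right side has $L^2$ norm at most $c\{\sqrt{d/m}+d/\sqrt{nN}\}$.

Finally, $\|B_M(C)-C\|\le d/(2\sqrt M)$ for every copula (Segers et al., 2017, Lemma 3.2). Therefore $\|\hat C-C\|\le2\|\hat G-C\|+d/(2\sqrt{nN})$. ∎

## 3. Optimality and Comparison with Other Estimators

### 3.1 Accuracy of Arbitrary Estimators

Let $\mathcal R(d,n,N)$ be the minimax risk over all copulas and continuous margins. The estimators may use the raw data and need not be copulas. Let $\mathcal R_0(d,n,N)$ be the minimax risk when the samples are known to share the same unknown margins.

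**Theorem 2.** *With $L=\log(32dN)$,*

$$\mathcal R\ge\mathcal R_0\ge c\min\Big\{1,\frac d{\sqrt{nN}}\Big\}\qquad\text{and}\qquad\mathcal R\ge c\min\Big\{\frac1L,\sqrt{\frac d{nL}}\Big\}.$$

*Both bounds hold already for estimating $C$ at one fixed point.*

The second construction hides the phase of a fast oscillation behind an unknown shift. A related device is known for higher-order correlations of functions; see Jaming and Kolountzakis (2003).

**Proof.** We use Le Cam's argument. Suppose that two copulas differ by $\Delta$ at a point. Suppose also that the two laws of the data, possibly mixed over the margins, have total variation distance at most $1/2$. Under one of them, any estimator errs by at least $\Delta/2$ with probability at least $1/4$. Its maximal risk is then at least $\Delta/4$.

*First bound.* For $|h|\le1/(4d)$, let $P_h$ be the following mixture.

- With probability $1/4+h$, the vector is uniform on $(0,1)^d$.
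- With probability $1/2$, it is uniform on $(0,1)^d$, and then $1$ is added to one uniformly chosen coordinate.
- With probability $1/4-h$, all coordinates equal a single uniform variable on $(2,3)$.

Let $C_h$ be its copula, and let $u^*=(3/4,\dots,3/4)$. Each marginal CDF equals $3/4+h-1/(2d)$ at $1$ and $3/4+h$ at $2$. For $h\le0$, the $d$ events of exceeding the $3/4$-quantile coincide. For $h>0$, their union has probability $1/4-h+dh$. Hence

$$C_h(u^*)=\tfrac34-(d-1)\max(h,0). \tag{7}$$

We have $dP_h/dP_0=1+h\zeta$, where $\zeta$ equals $4$, $0$ and $-4$ on the three components. Thus $E_0\zeta=0$ and $E_0\zeta^2=8$. Take $h=\frac14\min\{1/d,1/\sqrt{nN}\}$. The $\chi^2$ divergence for $nN$ observations is $(1+8h^2)^{nN}-1<1$, so the total variation distance is at most $1/2$. The first bound follows from (7).

*Second bound.* Put $d'=d-1$, and let $\phi$ be the standard normal density. For $\omega\ge1$ define the lattices $\Lambda_+=(2\pi/\omega)\mathbb Z$ and $\Lambda_-=\pi/\omega+\Lambda_+$. Given $t\in\Lambda_\pm^{d'}$, generate an observation as follows.

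- Draw a label $J$ uniformly from $\{1,\dots,d'\}$, and draw $Z$ with density $\phi(\cdot-t_J)$.
- Set $X_J=e^Z$. Let the other $X_j$, $j\le d'$, be independent and uniform on $(-1,0)$.
- Draw $X_d$ from the density $1+\sin(\omega Z)(1-2y)$, $0<y<1$.

Here $\sin(\omega Z)=\pm\sin\{\omega(Z-t_J)\}$, so $X_d$ is uniform. Multiplying the positive values of $X_j$ by $e^{-t_j}$ is an increasing transformation that removes $t_j$. The copula $C_\pm$ therefore depends only on the choice of lattice.

At the point with $u_j=1-1/(2d')$ for $j\le d'$ and $u_d=1/2$, we have $C_\pm(u)=\Pr(Z\le t_J,\ X_d\le1/2)$. Integration by parts gives

$$|C_+(u)-C_-(u)|=\frac12\int_0^\infty\sin(\omega x)\phi(x)\,dx=\frac1{2\omega}\int_0^\infty(1-\cos\omega x)\,x\phi(x)\,dx\ge\frac c\omega. \tag{8}$$

Indeed, the last integral is positive and continuous in $\omega$, and it tends to $\phi(0)$.

Now draw $t^g_j$ independently for each sample and each $j\le d'$, with probabilities proportional to $\phi(t)$ on $\Lambda_\pm$. Given all labels and all values of $Z$, the data have the same law under both hypotheses. Given the labels, the values of $Z$ belonging to different pairs $(g,j)$ are independent. If a pair has $\ell$ observations, their joint density is proportional to

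$$p_\pm(z)=\frac{2\pi}\omega\sum_{t\in\Lambda_\pm}\phi(t)\prod_{i\le\ell}\phi(z_i-t)=p(z)\,\frac{2\pi}\omega\sum_{t\in\Lambda_\pm}\psi_z(t).$$

Here $p(z)=\int\phi(t)\prod_i\phi(z_i-t)\,dt$ is a probability density, and $\psi_z$ is a normal density with variance $1/(\ell+1)$.

Let $\lambda=\exp\{-\omega^2/(2\ell+2)\}$. If $\lambda\le1/2$, Poisson summation gives $|p_\pm/p-1|\le2\sum_{i\ge1}\lambda^{i^2}\le4\lambda$. After normalization each density is within $8\lambda$ of $p$ in $L^1$. Their total variation distance is thus at most $8\lambda$.

Choose $\ell_0=2n/d'+L$ and $\omega^2=2L(\ell_0+1)$. The count $\ell$ is binomial with mean $n/d'$, so

$$\Pr(\ell>\ell_0)\le\exp\{(e-1)n/d'-\ell_0\}\le e^{-L}.$$

When $\ell\le\ell_0$ we have $\lambda\le e^{-L}$. Summing over the pairs $(g,j)$ bounds the total variation distance for all the data by $9dNe^{-L}<1/2$. The second bound follows from (8). ∎

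With common margins we may pool all $M=nN$ observations. Let $G$ be the empirical CDF of all the $U^g_i$, with margins $G_j$. The pooled empirical copula has error at most

$$\|G-C\|+\sum_j\sup_{y\in[0,1]}|G_j(y)-y|+d/M.$$

By (1) and Theorem 2, $\mathcal R_0$ therefore has exact order $\min\{1,d/\sqrt{nN}\}$. Comparing this with Theorems 1 and 2 gives the following.

**Corollary 1.** *The minimax risk $\mathcal R(d,n,N)$ equals $\min\{1,\sqrt{d/n}+d/\sqrt{nN}\}$ up to a factor of order $\log(dnN)$. If $N\le d/\log n$, then $\mathcal R\le c\,\mathcal R_0$. If $N/(d\log d)\to\infty$ and $n\ge d\log(32dN)$, then $\mathcal R/\mathcal R_0\to\infty$.*

### 3.2 Comparison with Averaged Empirical Bernstein Copulas

The natural divide-and-conquer rule computes an estimate in each sample and averages the results. The next theorem allows any one-sample statistic, including an ECBC with data-dependent degrees or a bias-corrected estimate that is not a copula. Its proof uses polynomial approximation, as do the lower bounds of Lepski et al. (1999). A gain of $\sqrt{\log N}$ also occurs for binomial mixtures in Vinayak et al. (2019).

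**Theorem 3.** *Let $\theta$ be any real statistic of one sample, possibly depending on $d$, $n$ and $N$. Let $\bar\theta$ be its average over the $N$ samples. Even when the margins are common,*

$$\sup_{C,F}\|\bar\theta-C(u^*)\|_2\ge c\min\left\{\frac1{\log(2N)},\ \frac d{\sqrt{n\log(2N)}}\right\}.$$

**Proof.** Call the supremum $\rho$, and assume that it is finite. In the family $P_h$ above, $|E_h\theta-C_h(u^*)|\le\rho$ and $\operatorname{Var}_0\theta\le N\rho^2$. Expanding the likelihood ratio gives

$$E_h\theta=E_0\Big[\theta\prod_{i\le n}(1+h\zeta_i)\Big]=\sum_{l=0}^nh^lE_0(\theta Q_l),$$

where $Q_l$ is the $l$-th elementary symmetric polynomial in $\zeta_1,\dots,\zeta_n$. For $l\ge1$ it has mean zero and variance $\binom nl8^l\le(8en/l)^l$.

Put $K=\lceil\log_2(2N)\rceil$ and $h_0=\min\{1/(4d),\sqrt{K/(32en)}\}$. For $|h|\le h_0$, the Cauchy–Schwarz inequality bounds the sum of the terms with $l>K$ by $\sqrt N\rho\sum_{l>K}2^{-l}\le\rho$. By (7), the function $(d-1)\max(h,0)$ is within $2\rho$ of a polynomial of degree at most $K$ on $[-h_0,h_0]$.

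Every such polynomial is at uniform distance at least $c/K$ from $|x|$ on $[-1,1]$ (Bernstein, 1914). Rescaling gives $\rho\ge c(d-1)h_0/K$, as required. ∎

For example, take $n=d^3$ and $N=d$. Every average has worst-case error at least $c/\sqrt{d\log d}$, whereas $\hat C$ has risk at most $c\sqrt{\log d}/d$.

## 4. Application to Portfolio Risk Management

Let the coordinates be the losses on $d$ assets, and let the samples be periods with different marginal loss distributions. The probability that some asset $j$ exceeds its own value at risk at tail level $\alpha_j$ is $1-C(u)$, where $u_j=1-\alpha_j$.

Only one value of the copula is needed here. The searches in Steps 1 and 3 of Section 2.2, which take exponential time if done directly, can then be avoided.

**Theorem 4.** *There is an algorithm that takes the within-sample ranks and a point $u\in[0,1]^d$, uses a number of elementary operations polynomial in $d$, $n$ and $N$, and returns $\tilde C(u)\in[0,1]$ such that*

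$$\|\tilde C(u)-C(u)\|_2\le c(\log n)^{3/2}\left(\sqrt{\frac dn}+\frac d{\sqrt{nN}}\right)$$

*for every copula and all continuous margins.*

The algorithm searches for the vector $S(u)$. It combines a monotone adjustment in the manner of Kelso and Crawford (1982) with exponential weights and the restart device of Juditsky and Nesterov (2014).

Discarding samples if necessary, assume $N\le d$. This changes the stated bound by at most a factor $2$. Set

$$I=\lceil\log_2n\rceil,\quad\eta=\tfrac1{56},\quad T=\lceil2\eta^{-2}\log(2d)\rceil,\quad k=\lceil1600\log n\rceil,\quad m=\Big\lfloor\frac n{2kIT}\Big\rfloor .$$

We may assume that $m\ge d$ and $\xi:=(Nm)^{-1/2}\le1/4$, since otherwise any value in $[0,1]$ satisfies the bound. Replace $u$ by its nearest point in $[2\xi,1-2\xi]^d$, which changes $C(u)$ by at most $2d\xi$.

There are $I$ stages of $T$ rounds. In each round, every sample supplies $k$ fresh blocks of size $m$ and a fresh reference set of size $km$, with marginal empirical CDFs $H^g_j$. A round applies Steps 1 and 2 to a query $s\in\mathbb R^d$ chosen by Step 3.

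**Step 1.** In each block $Y$, start from $r=(m,\dots,m)$. While some $j$ has $r_j>0$ and $S_{Y,j}(q_Y(r))<s_j$, lower $r_j$ by one for the first such $j$. Let $V=q_Y(r)$ be the final threshold.

**Step 2.** Let $V^g_{j,(1)}\le\dots\le V^g_{j,(k)}$ be the $j$-th coordinates of the thresholds in sample $g$. Compute the direction $\gamma\in[-1,1]^d$ given by

$$l_j=\#\Big\{l:\frac1N\sum_gH^g_j\big(V^g_{j,(l)}\big)\le u_j\Big\},\qquad\gamma_j=1-\frac{2l_j}k .$$

**Step 3.** Each stage has a center $a$ and a radius $\rho$, initially $0$ and $d^{1/4}$. If $\Gamma$ is the sum of the earlier directions in the stage, the next query is

$$s_j=a_j+\rho\,\frac{\sinh(\eta\Gamma_j)}{\sum_i\cosh(\eta\Gamma_i)} .$$

After $T$ rounds, replace $a$ by the average query and halve $\rho$. After the last stage, run Step 1 with $s=a$ on one fixed block $Y$, and return $\tilde C(u)=G_Y(V)$.

**Proof of Theorem 4.** Step 1 makes at most $md$ moves per block, so the operation count is polynomial.

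*One block.* Let $\beta=S_Y(V)-s$. If $r_j>0$, the stopping rule gives $\beta_j\ge0$. If $r_j<m$, then $\beta_j\le1/m$. Indeed, the last move of $r_j$ raised the $j$-th share by at most $1/m$, and moves of other coordinates cannot raise it.

Let $v\in(0,1)^d$, and let $\sigma$ be a sign of $V-v$. Then $\sigma_j=1$ when $r_j=m$, and $\sigma_j=-1$ when $r_j=0$. In all cases $\sigma_j\beta_j\ge|\beta_j|-2/m$. Lemma 1(b) gives

$$\sigma\cdot\{S(v)-s\}\ \ge\ \tfrac14D(v,V)+|\beta|_1-e_Y-\frac{2d}m\ \ge\ \tfrac17|S(v)-s|_1-2e_Y-\frac{2d}m . \tag{9}$$

*One round.* Given the earlier rounds, the $Nk$ thresholds are iid. Let $V$ now denote an independent copy, with probabilities taken under this conditional law. Call the round good if the following hold for every $j$.

- Each of the $k$ averages in Step 2 is within $\xi$ of $N^{-1}\sum_gV^g_{j,(l)}$.
- In each sample, the relative frequencies of $\{V_j\le u_j+\xi\}$ and $\{V_j<u_j-\xi\}$ among the $k$ blocks are within $1/28$ of their probabilities.

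By Hoeffding's inequality, the probability that some round is not good is at most

$$ITd\,\big(2ke^{-2k}+4Ne^{-k/392}\big)\le6/n,$$

because $IT$, $d$, $k$ and $N$ are all at most $n$.

Consider a good round. If $l_j\ge1$, some sample has $V^g_{j,(l_j)}\le u_j+\xi$. If $l_j<k$, some sample has $V^g_{j,(l_j+1)}>u_j-\xi$. Consequently, in every case,

$$\Pr(V_j\le u_j+\xi)\ge\frac{l_j}k-\frac1{28},\qquad\Pr(V_j<u_j-\xi)\le\frac{l_j}k+\frac1{28}.$$

We can therefore choose $p_j$ within $1/28$ of $l_j/k$, and $v_j$ within $\xi$ of $u_j$, such that $\Pr(V_j<v_j)\le p_j\le\Pr(V_j\le v_j)$. Giving $\sigma_j$ a suitable constant value on $\{V_j=v_j\}$ produces a sign of $V-v$ with $E\sigma_j=1-2p_j$. Then $|E\sigma_j-\gamma_j|\le1/14$.

Take expectations over the independent copy in (9). Since $|S(v)-S(u)|_1\le2d\xi$ by Lemma 1, we obtain

$$\gamma\cdot\{S(u)-s\}\ge\tfrac1{14}|S(u)-s|_1-\varepsilon,\qquad\varepsilon:=2Ee_Y+\frac{2d}m+4d\xi . \tag{10}$$

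*One stage.* Suppose that all rounds are good and that $|S(u)-a|_1\le\rho$. The latter holds initially, because $|S(u)|_1\le d^{1/4}$.

Step 3 is the exponentially weighted average of the $2d$ vertices of the $\ell_1$ ball with center $a$ and radius $\rho$. For any sequence of gains in $[-1,1]$, this rule has regret at most $\log(2d)/\eta+\eta T/2\le\eta T$ (Cesa-Bianchi and Lugosi, 2006, Theorem 2.2, after rescaling). Hence the left side of (10) averages at most $\eta\rho$ over the stage.

By convexity, the new center is within $14\varepsilon+\rho/4$ of $S(u)$. This is at most $\rho/2$ as long as $\rho\ge56\varepsilon$. Once $\rho$ falls below $56\varepsilon$, the center moves by at most $2\rho$ in all the remaining stages together. The final center thus satisfies

$$|S(u)-a|_1\le168\varepsilon+d^{1/4}/n .$$

*The output.* Lemma 1(a) and the first inequality in (9), with $v=u$ and $s=a$, give

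$$|G_Y(V)-C(u)|\le\|G_Y-C\|+4\big\{|S(u)-a|_1+e_Y+2d/m\big\}.$$

The event that some round is not good adds at most $\sqrt{6/n}$ to the $L^2$ error. By (1) and Lemma 2, the total is at most $c\{\sqrt{d/m}+d/\sqrt{Nm}\}$. Since $m\ge cn/(\log n)^3$, the theorem follows. ∎

## 5. Concluding Remarks

Estimating a copula in high dimension involves two tasks with different costs. Learning the dependence up to increasing transformations of the coordinates takes about $d$ observations with common margins. Placing it on the uniform scale takes about $d^2$ observations, but these may come from samples with unrelated margins. Averaging rank-based estimates requires each sample to do both tasks, while calibration shares the second among all samples. None of the results assumes a density or any smoothness of the copula.

Three questions remain open. First, for $N>d/\log n$ the upper and lower bounds differ by logarithmic factors, and they are far apart when $N$ is exponentially large. Second, Theorem 4 treats one point at a time, and we do not know whether the uniform bound of Theorem 1 can be attained in polynomial time. Third, the observations were assumed independent, so an extension to serially dependent returns needs further work. The constants were chosen to simplify the proofs, and finite-sample performance has not been studied.

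## References

Bernstein, S. (1914). Sur la meilleure approximation de $|x|$ par des polynomes de degrés donnés. *Acta Math.* 37.

Berry, S., Gandhi, A., Haile, P. (2013). Connected substitutes and invertibility of demand. *Econometrica* 81.

Bücher, A., Pakzad, C. (2024). The empirical copula process in high dimensions: Stute's representation and applications. arXiv preprint.

Cesa-Bianchi, N., Lugosi, G. (2006). *Prediction, Learning, and Games*. Cambridge University Press.

Deheuvels, P. (1979). La fonction de dépendance empirique et ses propriétés. *Acad. Roy. Belg. Bull. Cl. Sci.* 65.

Ghosh, S., Lu, L. (2021). Nonparametric estimation of multivariate copula using empirical Bayes methods. arXiv:2112.10351.

Gijbels, I., Omelka, M., Veraverbeke, N. (2015). Estimation of a copula when a covariate affects only marginal distributions. *Scand. J. Stat.* 42.

Jaming, P., Kolountzakis, M. N. (2003). Reconstruction of functions from their triple correlations. *New York J. Math.* 9.

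Juditsky, A., Nesterov, Y. (2014). Deterministic and stochastic primal-dual subgradient algorithms for uniformly convex minimization. *Stoch. Syst.* 4.

Karp, R. M., Luby, M., Madras, N. (1989). Monte-Carlo approximation algorithms for enumeration problems. *J. Algorithms* 10.

Kelso, A. S., Crawford, V. P. (1982). Job matching, coalition formation, and gross substitutes. *Econometrica* 50.

Kneip, A., Gasser, T. (1992). Statistical tools to analyze data representing a sample of curves. *Ann. Statist.* 20.

Kojadinovic, I., Yi, B. (2021). A class of smooth, possibly data-adaptive nonparametric copula estimators containing the empirical beta copula. arXiv:2106.10726.

Lepski, O., Nemirovski, A., Spokoiny, V. (1999). On estimation of the $L_r$ norm of a regression function. *Probab. Theory Related Fields* 113.

Portier, F., Segers, J. (2018). On the weak convergence of the empirical conditional copula under a simplifying assumption. *J. Multivariate Anal.* 166.

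Sancetta, A., Satchell, S. (2004). The Bernstein copula and its applications to modeling and approximations of multivariate distributions. *Econometric Theory* 20.

Segers, J., Sibuya, M., Tsukahara, H. (2017). The empirical beta copula. *J. Multivariate Anal.* 155.

Sklar, A. (1959). Fonctions de répartition à $n$ dimensions et leurs marges. *Publ. Inst. Statist. Univ. Paris* 8.

Vershynin, R. (2018). *High-Dimensional Probability*. Cambridge University Press.

Vinayak, R. K., Kong, W., Valiant, G., Kakade, S. M. (2019). Maximum likelihood estimation for learning populations of parameters. arXiv:1902.04553.

Wei, Z., Kim, D., Conlon, E. M. (2016). Parallel computing for copula parameter estimation with big data: a simulation study. arXiv:1609.05530.
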